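# Order-Optimal Kullback–Leibler Privacy in Geodesic Spaces of Markov Type 2

Claude

*Autonomous unpublished manuscript*

## Abstract

For a real-valued query, the optimal differentially private mechanism adds staircase noise. We study queries with values in a metric space, where there may be no noise to add. We measure privacy by requiring the symmetrized Kullback–Leibler (KL) divergence between the outputs at $x$ and $x'$ to be at most $\tau^2d(x,x')^2$, as it is for the Gaussian mechanism.

For every geodesic space of Markov type 2 and every $\tau$, we show that the minimax error has order $\inf_r\{r+H(r)/(\tau^2r)\}$. Here $H$ is the local packing entropy, and the constants depend only on the Markov type constant. The class includes all nonnegatively curved Alexandrov spaces, quadratic Wasserstein space, and convex subsets of $L_q$ and of the Schatten classes for $2\le q<\infty$. The proof is nonconstructive. The resulting $(\epsilon,\delta)$ guarantee has error polynomial in $1/\delta$.

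The same argument has three further consequences:

- It selects among $N$ Lipschitz scores on a space of Markov type 2 with regret $O(\sqrt{\log N}/\tau)$.
- It gives every $n$-point space with Markov type 2 constant $M$ random partitions of separation modulus $O(M\sqrt{\log n})$.
- It shows that every bounded-degree graph of Markov type $p>1$ has Yu's property A.

Some geometric assumption is necessary. We construct queries into a fixed bounded-degree graph on which every mechanism has unbounded error, for small constant $\epsilon$ and $\delta$.

## I. Introduction

Geng and Viswanath [1] asked whether a private mechanism should add noise that is independent of the query output, and which noise is best. For real-valued queries they answered the first question under a periodicity condition, and the second with the staircase distribution. They also defined a staircase mechanism for an abstract output range, but made no claim about its optimality.

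Many statistics, such as distributions, shapes and unlabeled networks, take values in nonlinear spaces. The general-purpose tools there are the exponential mechanism [2] and its staircase variant. Their error bounds are linear in the entropy of the range. In Euclidean space, relaxing pure privacy allows the Gaussian mechanism to replace the entropy by its square root.

We show that this saving needs no linear structure, volume or symmetry. It suffices that stationary reversible random walks spread no faster than they do in Hilbert space.

### A. Background on Differential Privacy

A query $q$ with values in a metric space $(X,d)$ has sensitivity at most $\Delta$ if $d(q(D),q(D'))\le\Delta$ for all neighboring datasets $D,D'$. A mechanism is $(\epsilon,\delta)$-differentially private if its output laws $P,Q$ on neighboring datasets satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$.

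Write $J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$, with natural logarithms. This function is jointly convex and lower semicontinuous, and

$$\|P-Q\|_1^2\le J(P,Q),\qquad P(E)\le e^\epsilon Q(E)+J(P,Q)/\epsilon. \tag{1}$$

The first inequality is Pinsker's. For the second, put $a=P(E)$ and $b=Q(E)$. If $a>e^\epsilon b$, data processing gives $J\ge(a-b)\log(a/b)\ge\epsilon(a-b)$.

### B. Problem Formulation

*1) Privacy Constraint.* As in [1], a mechanism is a family $(P_x)_{x\in X}$ of output laws indexed by the query value.

**Definition 1.** A mechanism is *$\tau$-KL private* if $J(P_x,P_{x'})\le\tau^2d(x,x')^2$ for all $x,x'$.

Gaussian noise of variance $1/\tau^2$ per coordinate meets this with equality. The condition is the order-one part of concentrated differential privacy, including its group privacy bound [3]. KL divergence has been studied as a privacy measure in [4], and as the design objective under many compositions in [5].

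By (1), a $\tau$-KL private mechanism applied to a query of sensitivity $\Delta$ is $(\epsilon,\tau^2\Delta^2/\epsilon)$-differentially private for every $\epsilon>0$.

*2) Utility Model.* The minimax error is

$$\mathrm{err}(\tau)=\inf_{\tau\text{-KL private }P}\ \sup_{x\in X}\ \big(\mathbb E_{Y\sim P_x}d(x,Y)^2\big)^{1/2}.$$

*3) Geometry.* A set is *$r$-separated* if its pairwise distances exceed $r$. Let $H(r)$ be the logarithm of the supremum of the sizes of $r$-separated subsets of closed balls of radius $3r$. Put

$$V(\tau)=\inf_{r>0}\Big\{r+\frac{H(r)}{\tau^2r}\Big\}.$$

**Definition 2** (Ball [6]). $X$ has *Markov type $p$ with constant $M\ge1$* if

$$\mathbb E\,d(f(Z_0),f(Z_k))^p\le M^p\,k\,\mathbb E\,d(f(Z_0),f(Z_1))^p$$

for every stationary reversible Markov chain $(Z_k)$ on a finite set, every map $f$ from that set to $X$, and every $k$.

Every metric space has Markov type 1, and Markov type passes to subsets. The following spaces have Markov type 2:

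- Hilbert space, with $M=1$ [6].
- $L_q$ and the Schatten class $S_q$ for $2\le q<\infty$, with $M=O(\sqrt q)$ [7], [8].
- Trees and planar graphs, with a universal $M$ [7], [9].
- Alexandrov spaces of nonnegative curvature, with a universal $M$ [10]. These include the Wasserstein space $(\mathcal P_2(\mathbb R^n),W_2)$ [11].

### C. An Overview of the Results

*1) Optimal Error.* The main result, Theorem 2, states that a geodesic space of Markov type 2 with constant $M$ satisfies

$$V(\tau)/168\le\mathrm{err}(\tau)\le24M^2V(\tau)\qquad\text{for all }\tau>0.$$

The upper bound follows from a theorem for arbitrary Lipschitz costs (Theorem 1).

*2) Applications.* Under KL privacy, we obtain the optimal worst-case order for selection among Lipschitz scores on a space of Markov type 2. We also obtain the optimal rate for releasing a probability measure on a cube in $W_2$. For doubling spaces of Markov type 2 we construct random partitions, and from them an $(\epsilon,\delta)$-private aggregator that needs only $O(\log(1/\delta)/\epsilon)$ points.

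*3) Query-Output Independent Perturbation.* On a bounded-degree graph, any Markov type above 1 gives bounded error at every $\epsilon,\delta>0$. On a nonamenable group, output-independent noise cannot reach all privacy levels. For some queries into a bounded-degree graph, even a mechanism that sees the whole dataset has unbounded error.

### D. Connection to the Literature

*1) Relation to Geng and Viswanath [1] and Hardt and Talwar [12].* These works treat pure privacy for scalar and linear queries. Pure privacy in general metric spaces is studied by Kleinberg and Ligett [13] and by Boedihardjo, Strohmer and Vershynin [14]. Our lower bound is the usual packing argument, in the quadratic form of [3]. The new part is the matching upper bound.

*2) Relation to Mechanisms on Manifolds.* Laplace, Gaussian and heat-kernel mechanisms on Riemannian manifolds appear in [15]–[17]. They give stronger forms of privacy than Definition 1. They rely on Riemannian volume, which most of the spaces above lack.

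*3) Relation to Random Partitions.* The separation modulus of an $n$-point metric space is $O(\log n)$ in general [18] and $O(\sqrt{\log n})$ in Hilbert space [19]. For subsets of $L_q$ with $q>2$, the order $\sqrt{\log n}$ was obtained by Krauthgamer, Petruschka and Sapir [20] and by Naor and Ren [21]. The bound in [21] is $O(q^2\sqrt{\log n})$. Corollary 5 gives $O(\sqrt{q\log n})$, and it also covers Schatten classes and Alexandrov spaces.

*4) Relation to Property A.* Guentner and Kaminker [22] proved that a group with Hilbert compression above $1/2$ has Yu's property A [23]. Naor and Peres [24] related equivariant compression in smooth Banach spaces to the speed of random walks. Theorem 7(c) extends the first result to all bounded-degree graphs and all targets of nontrivial Markov type.

*5) Relation to Other Works.* The proof combines two known ideas. The first is to read dual variables as a reversible Markov chain, as in Ball's extension theorem [6]. The second is that entropy increments control the difference between walks started at neighboring points, while speed and volume growth control the entropy [25], [26]. Passing from correlated sampling to differential privacy follows [27]. The counterexample in Theorem 8 uses mod-2 homology covers, as in [28].

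### E. Organization

Section II treats the abstract setting, and Section III determines the optimal error. Section IV gives the applications. Section V returns to output-independent perturbation, and Section VI concludes. The longer proofs are in the appendices.

## II. The Mechanism in the Abstract Setting

Let $(S,d)$ be a metric space of inputs and $W$ a countable set of outputs. Let $\mathcal C:S\times W\to[0,\infty)$ be a cost that is 1-Lipschitz in its first argument. We use two assumptions.

**Property 1.** There are $p\ge1$ and a symmetric function $\omega:S\times S\to[0,\infty)$, vanishing exactly on the diagonal, such that every stationary reversible chain on a finite subset of $S$ satisfies

$$\mathbb E\,d(Z_0,Z_k)^p\le k\,\mathbb E\,\omega(Z_0,Z_1)\quad\text{for all }k.$$

Markov type $p$ gives Property 1 with $\omega=M^pd^p$.

**Property 2.** There are $r>0$ and $H\ge\log2$ such that, for all $s\in S$ and all integers $k\ge1$,

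$$1\le\#\{y\in W:\mathcal C(s,y)\le kr\}\le e^{kH}.$$

**Theorem 1.** *Under Properties 1 and 2, for every $R\ge r$ there are distributions $(P_s)_{s\in S}$ on $W$ such that, for all $s,s'$,*

$$\big(\mathbb E_{Y\sim P_s}\mathcal C(s,Y)^p\big)^{1/p}\le2R,\qquad J(P_s,P_{s'})\le\frac{12H}{rR^{p-1}}\,\omega(s,s').$$

*Proof idea.* By duality it suffices to meet any weighted average of the accuracy constraints together with any weighted average of the privacy constraints. We use the accuracy weights as a stationary law and the privacy weights as conductances. The mechanism runs the resulting chain from the input and rounds the endpoint to an output.

Property 1 bounds the average cost of this mechanism. Its average privacy loss is proportional to the rate at which the output entropy grows, and Property 2 forces that rate to be small at some time. See Appendix A. ∎

## III. Optimal Error

**Theorem 2.** *Every metric space satisfies $\mathrm{err}(\tau)\ge V(\tau)/168$ for all $\tau>0$. If the space is geodesic and has Markov type 2 with constant $M$, then also $\mathrm{err}(\tau)\le24M^2V(\tau)$.*

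*Proof.* See Appendix B. ∎

Suppose, for example, that $M=O(1)$ and $H(r)=O(n)$ for all $r$. The error is then $O(\sqrt n/\tau)$, as for Gaussian noise in $\mathbb R^n$. Through (1), this gives $(\epsilon,\delta)$-privacy with error $O(\Delta\sqrt{n/(\epsilon\delta)})$. That improves on the pure-privacy order $n\Delta/\epsilon$ only when $\delta\gg\epsilon/n$.

The Markov type assumption cannot be dropped. In $\ell_1^n$ we have $H(r)\le n\log7$, so $V(\tau)=O(\sqrt n/\tau)$. By (1), the output laws at adjacent vertices of $\{0,1/\tau\}^n$ are within total variation $1/2$. Applying the two-point testing bound to each coordinate, under the uniform prior, gives $\mathrm{err}(\tau)\ge n/(8\tau)$.

## IV. Applications

### A. Selection

**Corollary 3.** *Let $g_1,\dots,g_N$, with $N\ge2$, be 1-Lipschitz functions on a space of Markov type 2 with constant $M$. Some $\tau$-KL private mechanism outputs an index $Y$ whose regret $\max_ig_i(x)-g_Y(x)$ has root mean square at most $14M\sqrt{\log N}/\tau$ at every $x$. For the coordinate functions on Euclidean $\mathbb R^N$, no $\tau$-KL private mechanism guarantees less than $\sqrt{\log N}/(5\tau)$.*

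*Proof.* Apply Theorem 1 with $\mathcal C(x,y)=\frac12(\max_ig_i(x)-g_y(x))$, $H=\log N$ and $r=R=M\sqrt{12\log N}/\tau$. The regret has root mean square at most $4R$.

For the lower bound, put $t=\sqrt{0.4\log N}/\tau$. Apply Lemma 9 of Appendix B to the laws at $te_1,\dots,te_N$, with the law at $0$ as reference. At some $te_i$ the regret equals $t$ with probability above $0.1$. ∎

The standard bound for the exponential mechanism is $O(\log N/\tau)$. For linear scores on Euclidean space, Gaussian noise on the input already gives $O(\sqrt{\log N}/\tau)$. For nonlinear scores that noise can cause a bias that grows with the dimension. Corollary 3 has no dependence on the dimension.

### B. Releasing a Probability Measure

**Corollary 4.** *Fix $n\ge2$, and let $X$ be the space of probability measures on $[0,1]^n$ with the metric $W_2$. For $\tau\ge1$,*

$$\mathrm{err}(\tau)=\Theta\big(\tau^{-2/(n+2)}\big),$$

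*with constants depending only on $n$.*

*Proof.* See Appendix C. ∎

### C. Random Partitions and Private Aggregation

A space has doubling constant $\lambda\ge2$ if every ball is covered by $\lambda$ balls of half the radius. For an $n$-point space one may take $\lambda=n$.

**Corollary 5.** *Let $X$ have doubling constant $\lambda$ and Markov type 2 with constant $M$. For every $L>0$ there is a random map $\Pi:X\to X$ such that $d(x,\Pi(x))\le L$ for all $x$, and*

$$\Pr[\Pi(x)\ne\Pi(x')]\le65M\sqrt{\log\lambda}\;\frac{d(x,x')}{L}\qquad\text{for all }x,x'.$$

*Proof.* See Appendix C. ∎

The fibers of $\Pi$ have diameter at most $2L$. In the usual terminology, the separation modulus of $X$ is therefore at most $130M\sqrt{\log\lambda}$.

This yields an aggregator, in the sense of Nissim, Raskhodnikova and Smith [29], with logarithmic dependence on $1/\delta$.

**Corollary 6.** *Let $X$ be as in Corollary 5. Let $\alpha>0$, $0<\epsilon\le1$, $0<\delta\le1/2$ and $m\ge C\log(1/\delta)/\epsilon$, where $C$ is universal. There is an $(\epsilon,\delta)$-differentially private mechanism on $X^m$ with the following guarantee. If the records lie in a ball of radius $\alpha$, then with probability at least $0.9$ the output is within $O(M\sqrt{\log\lambda}\,\alpha)$ of its center.*

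*Proof.* Draw $\Pi$ independently of the data, with $L=6500M\sqrt{\log\lambda}\,\alpha$. Each record is separated from the center $z$ with probability at most $0.01$. By Markov's inequality, with probability at least $0.95$, at least four fifths of the records have the label $\Pi(z)$.

Apply the stability-based release of the most frequent label [30]. It is $(\epsilon,\delta)$-private on all inputs. For $m$ as stated, it returns a label held by four fifths of the records with probability at least $0.95$. ∎

## V. Optimality of Query-Output Independent Perturbation

In this section $G$ is a connected graph of bounded degree with its path metric. It has *property A* if for every $\eta>0$ there are $R<\infty$ and distributions $Q_x$, supported in $B(x,R)$, such that $\|Q_x-Q_{x'}\|_1\le\eta$ for adjacent $x,x'$. This is the form of the definition in [31].

Call $G$ *releasable* if for all $\epsilon,\delta>0$ some family $(P_x)$ is $(\epsilon,\delta)$-private across edges and has $\sup_x\mathbb E\,d(x,Y)<\infty$. On a Cayley graph with edges $\{x,xs\}$, *output-independent noise* means $Y=x\xi$, where $\xi$ has a fixed law.

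**Theorem 7.**

*(a) $G$ is releasable if and only if it has property A.*

*(b) A Cayley graph is releasable by output-independent noise if and only if the group is amenable.*

*(c) Let $f$ be a 1-Lipschitz map from $G$ to a space of Markov type $p\ge1$. Suppose that $d(f(x),f(x'))\ge a\,d(x,x')^\alpha-b$ for constants $a,b>0$, with $\alpha p>1$. Then for all $0<\epsilon,\delta\le1$ there is a mechanism that is $(\epsilon,\delta)$-private across edges and has expected error $O((\epsilon\delta)^{-1/(\alpha p-1)})$. Hence $G$ has property A. In particular, this holds if $G$ itself has Markov type $p>1$.*

*Proof.* See Appendix D. ∎

Parts (a) and (b) translate standard criteria, and the substance is in (c). The Cayley graph of a free group of rank two is a tree, so it is releasable. The group is not amenable, so for small $\epsilon$ and $\delta$ no output-independent noise is private, however large it is.

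A mechanism that sees the dataset can do more than one that sees only the query value. The next result shows that the geometric obstruction can persist for such mechanisms.

**Theorem 8.** *There are a connected graph $G$ of maximum degree at most 32 and constants $\Delta,\epsilon_0,c>0$ with the following property. For infinitely many $n$, some query $q:\{0,1\}^n\to G$ of sensitivity at most $\Delta$ satisfies:*

1. *an $(\epsilon_0,0)$-private mechanism has expected error at most 2 on every dataset;*
2. *every $(c,c)$-private mechanism, even one that sees the dataset, has expected error at least $c\log n$ on some dataset.*

*Proof.* See Appendix E. ∎

This graph has Markov type 1 and is not releasable. So the inequality $\alpha p>1$ in Theorem 7(c) must be strict.

## VI. Conclusion

In a geodesic space of Markov type 2, local entropy determines the optimal error under KL privacy, up to a factor depending only on the Markov type constant.

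Two limitations remain. First, Theorem 1 is an existence result. On finite sets the mechanism solves a convex program, but we give no efficient sampler for large spaces. Second, we do not control Rényi divergences of order above one. We do not know whether Theorem 2 holds for concentrated differential privacy, which would give logarithmic dependence on $1/\delta$ for every query of bounded sensitivity.

## Appendix A: Proof of Theorem 1

### A. Outline of Proof

Put $\kappa=12H/(rR^{p-1})$. For a family $P=(P_s)$ and for $s\ne s'$, define

$$A_s(P)=\frac{\mathbb E_{Y\sim P_s}(\mathcal C(s,Y)-r)_+^p}{R^p},\qquad B_{\{s,s'\}}(P)=\frac{J(P_s,P_{s'})}{\kappa\,\omega(s,s')}.$$

We find $P$ for which all these numbers are at most 1. Minkowski's inequality then bounds the $L_p$ norm of the cost by $r+R\le2R$.

Steps 1 and 2 reduce the problem to two averaged constraints on a finite set. Step 3 builds a random walk from the weights. Steps 4 and 5 verify the two constraints.

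### B. Step 1: Reduction to Finite $S$

Let $\mathcal K_s$ be the set of distributions on $W$ that satisfy $A_s\le1$. By Property 2 it is nonempty. The sublevel sets of $\mathcal C(s,\cdot)$ are finite, so $\mathcal K_s$ is tight. By Fatou's lemma it is closed, and hence it is compact in $\ell_1(W)$.

Each constraint $B_{\{s,s'\}}\le1$ defines a closed subset of the compact space $\prod_s\mathcal K_s$. By the finite intersection property, it suffices to treat finite $S$, and we may assume $|S|\ge2$.

Choose a rounding map $\rho:S\to W$ with $\mathcal C(s,\rho(s))\le r$. From now on we use only outputs in the finite set $\rho(S)$.

### C. Step 2: Duality

Let $\mathcal V$ be the set of real vectors that dominate $((A_s(P))_s,(B_{\{s,s'\}}(P))_{\{s,s'\}})$ coordinatewise for some $P$. This set has the following properties:

- It is nonempty, since a constant family has $B=0$.
- It is convex, since $A$ is linear and $J$ is jointly convex.
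- It is closed, by compactness and lower semicontinuity.
- It is upward closed and lies in the nonnegative orthant.

Suppose that the all-ones vector is not in $\mathcal V$. Strict separation gives nonnegative weights $w$, summing to 1, with $\inf_{v\in\mathcal V}\langle w,v\rangle>1$. Adding a small constant to every weight and renormalizing preserves this inequality. So we may take all weights positive.

Normalize the accuracy weights to a probability vector $\pi$ on $S$. Normalize the privacy weights to a probability vector $\beta$ on unordered pairs. We obtain a contradiction if some $P$ satisfies both

$$\sum_s\pi(s)A_s(P)\le1\qquad\text{and}\qquad\sum_{\{s,s'\}}\beta_{\{s,s'\}}B_{\{s,s'\}}(P)\le1. \tag{2}$$

### D. Step 3: The Random Walk

For $s\ne s'$, put

$$c(s,s')=\frac{\beta_{\{s,s'\}}}{2\,\omega(s,s')}.$$

Then $\sum c(s,s')\omega(s,s')=1$, where the sum is over ordered pairs. Let $(Z_t)_{t\ge0}$ be the continuous-time chain that starts from $\pi$ and jumps from $s$ to $s'$ at rate $c(s,s')/\pi(s)$. It is stationary, reversible and irreducible.

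For large $\Lambda$, consider the discrete chain with off-diagonal transition probabilities $c(s,s')/(\Lambda\pi(s))$. It is reversible for $\pi$, and its one-step expectation of $\omega$ is $1/\Lambda$. Running it for an independent Poisson number of steps with mean $\Lambda t$ produces $Z_t$. Property 1 therefore gives

$$\mathbb E\,d(Z_0,Z_t)^p\le t. \tag{3}$$

Let $P^t_s$ be the law of $\rho(Z_t)$ given $Z_0=s$, and put $T=R^p$.

### E. Step 4: Accuracy

The cost is 1-Lipschitz, so

$$\mathcal C(Z_0,\rho(Z_t))\le r+d(Z_0,Z_t). \tag{4}$$

By (3) and (4), $P^t$ satisfies the first inequality in (2) for every $t\le T$.

### F. Step 5: Privacy

Consider the conditional entropy

$$h(t)=-\sum_s\pi(s)\sum_yP^t_s(y)\log P_s^t(y).$$

It is continuous, and $h(0)=0$.

We first bound $h(T)$. Put $k(s,y)=\max\{1,\lceil\mathcal C(s,y)/r\rceil\}$. Property 2 and $H\ge\log2$ give

$$\sum_ye^{-2Hk(s,y)}\le\sum_{k\ge1}e^{-kH}\le1.$$

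By Gibbs' inequality, the entropy of $P_s^T$ is at most $2H\,\mathbb E_{Y\sim P_s^T}k(s,Y)$. By (4), we have $k(Z_0,\rho(Z_T))\le2+d(Z_0,Z_T)/r$. By (3), we have $\mathbb E\,d(Z_0,Z_T)\le R$. Therefore

$$h(T)\le2H(2+R/r)\le6HR/r. \tag{5}$$

Next we differentiate. For $t>0$, irreducibility makes $P_s^t(y)$ positive for all $s\in S$ and $y\in\rho(S)$. The backward equation is

$$\pi(s)\,\partial_tP_s^t(y)=\sum_{s'\ne s}c(s,s')\big(P^t_{s'}(y)-P^t_s(y)\big).$$

Using $\sum_y\partial_tP_s^t(y)=0$ and the symmetry of $c$, we obtain

$$h'(t)=\sum_{\{s,s'\}}c(s,s')\sum_y\big(P_s^t(y)-P_{s'}^t(y)\big)\log\frac{P_s^t(y)}{P_{s'}^t(y)}
=\frac\kappa2\sum_{\{s,s'\}}\beta_{\{s,s'\}}B_{\{s,s'\}}(P^t).$$

By the mean value theorem and (5), some $t\in(0,T)$ has

$$h'(t)=\frac{h(T)}{T}\le\frac{6H}{rR^{p-1}}=\frac\kappa2.$$

For this $t$, the family $P^t$ satisfies both inequalities in (2). This contradiction proves the theorem. ∎

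## Appendix B: Proof of Theorem 2

**Lemma 9.** *Let $N\ge2$, let $E_1,\dots,E_N$ be disjoint events, and suppose that $\mathrm{KL}(P_i\|Q)\le0.4\log N$ for all $i$. Then $P_i(E_i)<0.9$ for some $i$.*

*Proof.* Choose $i$ with $Q(E_i)\le1/N$. The binary entropy of a number in $[0.9,1]$ is below $0.33$. So if $P_i(E_i)\ge0.9$, data processing gives

$$\mathrm{KL}(P_i\|Q)\ge0.9\log N-0.33>0.4\log N,$$

a contradiction. ∎

*Lower bound.* Assume $0<V(\tau)<\infty$ and put $r=V(\tau)/24$. The definition of $V$ gives $H(r)\ge23\tau^2r^2$. So some ball $B(z,3r)$ contains $r$-separated points $x_1,\dots,x_N$ with $\log N\ge23\tau^2r^2$.

Any $\tau$-KL private mechanism has

$$\mathrm{KL}(P_{x_i}\|P_z)\le9\tau^2r^2\le0.4\log N.$$

The balls $B(x_i,r/2)$ are disjoint. By Lemma 9, at some $x_i$ the error exceeds $r/2$ with probability above $0.1$. Thus $\mathrm{err}(\tau)\ge r/7=V(\tau)/168$.

If $V(\tau)=\infty$, the same argument applies for every $r$.

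*Upper bound.* Fix $r$ with $H(r)<\infty$. If $H(r)=0$, then the geodesic space $X$ has diameter at most $r$, and a constant output has error at most $r$. Otherwise $H(r)\ge\log2$.

Let $W$ be a maximal $r$-separated set, so that every point lies within $r$ of $W$. Suppose that $y\in W$ and $d(x,y)\le kr$. Divide a geodesic from $x$ to $y$ into $k$ equal pieces, with right endpoints $x_1,\dots,x_k=y$. Choose $w_i\in W$ within $r$ of $x_i$, taking $w_k=y$.

Then $d(x,w_1)\le2r$ and $d(w_i,w_{i+1})\le3r$. Each successive $w_i$ has at most $e^{H(r)}$ possible values, so there are at most $e^{kH(r)}$ such points $y$. Hence $W$ is countable, and Property 2 holds for $\mathcal C=d$.

Apply Theorem 1 with $p=2$, $\omega=M^2d^2$ and

$$R=\max\Big\{r,\ \frac{12M^2H(r)}{\tau^2r}\Big\}.$$

The mechanism is $\tau$-KL private. Its error is at most $2R\le24M^2\big(r+H(r)/(\tau^2r)\big)$. Take the infimum over $r$. ∎

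## Appendix C: Proofs of Corollaries 4 and 5

*Proof of Corollary 4.* The space is geodesic and has Markov type 2 [10], [11]. By Theorem 2, it suffices to show that $H(r)=O(r^{-n})$ for $r\le1$ and that $H(r)=\Omega(r^{-n})$ for $r\le1/6$.

For the upper bound, take a $1/n$-Hölder surjection $\gamma:[0,1]\to[0,1]^n$. Every measure on the cube is the image under $\gamma$ of a measure on $[0,1]$. Split the latter into $m$ consecutive quantile blocks of mass $1/m$, whose lengths $\ell_i$ sum to at most 1. Collapse each block to a single point of the grid $\{0,1/m,\dots,1\}$ within $1/m$ of the block.

Since $2/n\le1$, concavity bounds the squared transport cost in the cube by a constant times

$$\frac1m\sum_i(\ell_i+1/m)^{2/n}\le(2/m)^{2/n}.$$

There are at most $\binom{2m}{m}\le4^m$ collapsed measures. So $e^{O(r^{-n})}$ balls of radius $r/2$ cover $X$, and each contains at most one point of an $r$-separated set.

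For the lower bound, put $j=\lceil1/(12r)\rceil$, so that $r<1/(4j)\le3r$. Divide the cube into $m=j^n$ equal subcubes. In each subcube, place mass $1/m$ at the center shifted by $\pm e_1/(4j)$. Every such measure is within $1/(4j)$ of the unshifted one.

By the Gilbert–Varshamov bound, there are at least $e^{m/8}$ sign patterns that pairwise differ in at least $m/4$ places. Distinct sites are at least $1/(2j)$ apart. The corresponding measures are therefore at least $1/(4j)$ apart in $W_2$, and $H(r)\ge m/8$. ∎

*Proof of Corollary 5.* Put $r=R=L/5$, and let $W$ be a maximal $r$-separated set. A ball of radius $kr$ is covered by $\lambda^{\lceil\log_2(2k)\rceil}\le\lambda^k$ balls of radius $r/2$. So Property 2 holds with $H=\log\lambda$. Theorem 1, Markov's inequality and (1) give

$$P_x(B(x,4R))\ge\tfrac34,\qquad\|P_x-P_{x'}\|_1\le M\sqrt{12\log\lambda}\;\frac{d(x,x')}{R}.$$

Multiply $P_x(y)$ by $\min\{1,(5-d(x,y)/R)_+\}$ and normalize. This gives a distribution $Q_x$ with finite support in $B(x,L)$. The cutoff is $1/R$-Lipschitz in $x$, and the normalizer is at least $3/4$. Hence

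$$\|Q_x-Q_{x'}\|_1\le\frac83\Big(M\sqrt{12\log\lambda}+1\Big)\frac{d(x,x')}R\le13M\sqrt{\log\lambda}\;\frac{d(x,x')}R.$$

Now use correlated sampling. Take independent unit exponential variables $(\xi_y)_{y\in W}$, and let $\Pi(x)$ minimize $\xi_y/Q_x(y)$. For $y$ in both supports,

$$\Pr[\Pi(x)=\Pi(x')=y]=\Big(\sum_z\max\Big\{\frac{Q_x(z)}{Q_x(y)},\frac{Q_{x'}(z)}{Q_{x'}(y)}\Big\}\Big)^{-1}\ge\frac{\min\{Q_x(y),Q_{x'}(y)\}}{\sum_z\max\{Q_x(z),Q_{x'}(z)\}}.$$

Summing over $y$ gives $\Pr[\Pi(x)\ne\Pi(x')]\le\|Q_x-Q_{x'}\|_1$. ∎

## Appendix D: Proof of Theorem 7

(a) An $\ell_1$ bound of $\delta$ across edges implies $(\epsilon,\delta)$-privacy. So property A implies releasability.

Conversely, $(\epsilon,\delta)$-privacy gives

$$\|P_x-P_{x'}\|_1\le2(e^\epsilon-1+\delta) \tag{6}$$

across edges. If the expected error is at most $R$, then conditioning $P_x$ on $B(x,R/\eta)$ changes it by at most $2\eta$ in $\ell_1$. Taking $\epsilon$, $\delta$ and $\eta$ small gives property A.

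(b) For noise with law $\nu$, we have $\|P_x-P_{xs}\|_1=\|\nu-s\nu\|_1$. By Reiter's criterion, the group is amenable exactly when these norms can be made arbitrarily small for all generators at once. In that case $\nu$ may be taken finitely supported. The claim now follows as in (a).

(c) Write $d_f(x,x')=d(f(x),f(x'))$. For some constant $K$,

$$d(x,x')^{\alpha p}\le K\big(d_f(x,x')^p+\mathbf 1_{x\ne x'}\big).$$

Every stationary chain satisfies $\Pr[Z_k\ne Z_0]\le k\Pr[Z_1\ne Z_0]$. So Property 1 holds on $G$ with exponent $\alpha p$ and

$$\omega(x,x')=K\big(M^pd_f(x,x')^p+\mathbf 1_{x\ne x'}\big).$$

If the degrees are at most $D$, then Property 2 holds with $W=G$, $\mathcal C=d$, $r=1$ and $H=\log(D+1)$. For each $R\ge1$, Theorem 1 gives expected error at most $2R$, with $J=O(R^{1-\alpha p})$ across edges. Choose $R$ so that this is at most $\epsilon\delta$, and apply (1). ∎

## Appendix E: Proof of Theorem 8

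### A. Step 1: The Range

For $k\ge1$, let $\Gamma_k$ be the 4-regular Cayley graph of $\mathrm{SL}_2(\mathbb Z/3^k\mathbb Z)$ generated by the two elementary matrices with off-diagonal entry 2. Let $\Gamma_0$ be a single vertex. The graphs $\Gamma_k$ form an expander family, by Selberg's theorem. They have girth at least $c_0k$ for a constant $c_0>0$, by Margulis's argument. See [32], [33].

Form $G$ from their disjoint union by joining each vertex of $\Gamma_k$ to its reduction in $\Gamma_{k-1}$. Reduction does not increase distances, and its fibers have size at most 27. So $G$ is connected and has maximum degree at most 32.

For any query of sensitivity at most $\Delta$, output $y$ with probability proportional to $64^{-d(q(D),y)}$. The normalizer lies in $[1,2]$. The expected error is therefore at most $\sum_jj2^{-j}=2$, and the mechanism is $(\Delta\log64+\log2,0)$-private. This proves the first claim.

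### B. Step 2: The Query

Fix a large $k$ and a vertex $o\in\Gamma_k$. A dataset is a set of edges of $\Gamma_k$, so $n=2|\Gamma_k|$. In this step, $d_k$ denotes distance in $\Gamma_k$, with edges filled in as unit intervals.

Let $\mathcal D_v$ be the nonempty family of datasets whose set of odd-degree vertices is $\{o\}\triangle\{v\}$. Let $F_D(v)$ be the Hamming distance from $D$ to $\mathcal D_v$. The symmetric difference of a member of $\mathcal D_u$ and a member of $\mathcal D_v$ contains a path from $u$ to $v$. Thus

$$d_k(u,v)\le F_D(u)+F_D(v). \tag{7}$$

Let $j=j(D)=\min_vF_D(v)$, attained at a vertex $v_*$. For any point $z$ of the filled-in graph, define

$$\varphi_D(z)=\max_u\{d_k(z,u)-2F_D(u)\},$$

where $u$ ranges over vertices.

By (7), $\varphi_D(v_*)\le0$. Also $\varphi_D(z)\ge d_k(z,v_*)-2j$. So every minimizer of $\varphi_D$ lies within $2j$ of $v_*$.

By (7) again, the term indexed by $u$ is at most $d_k(z,v_*)-d_k(u,v_*)+2j$. Comparing with the term indexed by $v_*$ shows that only vertices within $4j$ of $v_*$ can attain the maximum.

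Put $A=\lceil32/c_0\rceil$ and suppose that $j<k/A$. For large $k$, the girth exceeds $4(4j+4)$, so the ball $B(v_*,4j+4)$ is an isometrically embedded tree. Along geodesics in this tree, $\varphi_D$ is convex with slopes $\pm1$. It therefore has a unique minimizer $z_D$, and

$$\varphi_D(z)=\varphi_D(z_D)+d_k(z,z_D)\qquad\text{for }z\in B(v_*,4j+4). \tag{8}$$

Define $q(D)$ by rounding $z_D$ to a nearest vertex and reducing that vertex to $\Gamma_{k-Aj}$. If $j\ge k/A$, let $q(D)$ be the vertex of $\Gamma_0$. For $D\in\mathcal D_v$ we have $j=0$, and hence $q(D)=v$.

### C. Step 3: Sensitivity

Let $D,D'$ be neighbors. Then $|F_D-F_{D'}|\le1$, so $|j(D)-j(D')|\le1$ and $|\varphi_D-\varphi_{D'}|\le2$. If either output lies in $\Gamma_0$, the two outputs are within distance $A$.

Otherwise, by (7), the minimizers of $F_D$ and $F_{D'}$ are within $2j(D)+2$ of each other. So $z_{D'}$ lies in the ball of (8) for $D$. Symmetrically, $z_D$ lies in the corresponding ball for $D'$. Adding the two instances of (8) gives $2d_k(z_D,z_{D'})\le4$.

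The rounded vertices are thus within distance 3, and the two levels differ by at most $A$. The sensitivity is at most $\Delta=A+3$.

### D. Step 4: The Lower Bound

Consider a $(c,c)$-private mechanism with expected error at most $R$ on every dataset. Let $P_v$ be its output law on a uniformly random member of $\mathcal D_v$.

For adjacent $u,v\in\Gamma_k$, toggling the edge $uv$ is a bijection from $\mathcal D_u$ to $\mathcal D_v$ that pairs neighboring datasets. So (6) bounds $\|P_u-P_v\|_1$. The $\ell_1$ Poincaré inequality for expanders [33] then gives, for a constant $C$,

$$\frac1{|\Gamma_k|^2}\sum_{u,v\in\Gamma_k}\|P_u-P_v\|_1\le C(e^c-1+c).$$

Fix $c$ small enough that the right side is below $1/2$.

Each $P_v$ gives mass at least $3/4$ to the ball $B(v,4R)$ of $G$. Hence $\|P_u-P_v\|_1\ge1$ whenever $u$ and $v$ are more than $8R$ apart in $G$. A ball of radius $8R$ has at most $33^{8R}$ vertices. If $33^{8R}\le|\Gamma_k|/2$, the average above would be at least $1/2$. Therefore

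$$R\ge\frac{\log(n/4)}{8\log33}.$$

Decreasing $c$ if necessary proves the second claim. ∎
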